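# Minimal Markov Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal Markov model with $K$ classes on an alphabet of $d+1$ letters has $Kd$ free transition probabilities, whatever its order. We determine how well such models can approximate a source. The error is Ornstein's distance, the sources are all the limits in that distance of mixing finite order Markov chains, and the order of the model is unrestricted. We prove that the worst case error with $K$ classes is asymptotic to $c_dK^{-2/d}/\ln K$ and we identify $c_d$, which equals $\pi^2/24$ for two letters. So a number of parameters depending only on the accuracy and the alphabet suffices for all these sources, with no bound on their memory, mixing time or smallest transition probability. No such number exists for full, variable length or hidden Markov models. When the source has a positive continuous kernel with summable oscillations, we also find the number of classes that it needs, up to logarithmic factors in the accuracy and in the count.

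## 1. Introduction

We study stationary sources on a finite alphabet $A$ with $d+1\ge2$ letters. A full Markov chain of order $M$ describes such a source with $d|A|^M$ parameters. The variable length Markov chains (VLMC) of Rissanen (1983) and Bühlmann and Wyner (1999) use $d$ parameters for each leaf of a context tree. García and González-López (2010) allowed any set of states of $A^M$ to share a transition law. Their minimal Markov model has $Kd$ parameters when the states fall into $K$ classes, and they showed that the Bayesian information criterion (BIC) recovers the classes of a chain of fixed order. The theory was developed further by Jääskinen et al. (2014), García and González-López (2017) and Majumder et al. (2022, 2026).

That literature treats sources which belong to the model. But a source need not have two states with the same law, and it need not have finite order. We ask how many classes are then needed to represent it to a given accuracy. Accuracy is measured by Ornstein's distance $\bar d$, the smallest proportion of letters that must be changed to turn one process into the other. Fernández and Galves (2002) and Gallo et al. (2013) bound this distance for the canonical Markov approximation of order $M$, in terms of the regularity of the kernel. The resulting number of parameters depends on the source and is unbounded over sources. We show that this is unavoidable for full chains, VLMC and hidden Markov models.

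Minimal Markov models behave differently. Let $\mathcal B$ be the $\bar d$-closure of the mixing finite order Markov chains. Let $e_K(X)$ be the distance from $X$ to the mixing chains, of any finite order, with at most $K$ classes. Our main result is
$$
\sup_{X\in\mathcal B}e_K(X)\sim\frac{c_d}{K^{2/d}\ln K}\qquad(K\to\infty),
$$
where $c_d$ is a geometric constant with $c_1=\pi^2/24$ and $c_2=\pi/(2\sqrt3)$. To our knowledge, it was not known that the left side tends to zero.

This rate cannot be reached by merging the states of the source. We instead lengthen the memory and split each transition law at random among $K$ prescribed laws, keeping its mean. The splitting loses about $K^{-2/d}$ nats of entropy per letter. Changing a proportion $\varepsilon$ of the letters compensates for about $\varepsilon\ln(1/\varepsilon)$ nats, and the rate comes from equating these two quantities.

The entropy lost in one splitting step is known in coding theory as the cost of upgrading a channel. Its order $K^{-2/d}$ is due to Kartowsky and Tal (2019) and Ordentlich and Tal (2021), which are the closest earlier results we know. Its Euclidean version is the dual quantization error of Pagès and Wilbertz (2018), which also governs approximation by inscribed polytopes (Gruber, 1988). Those results concern a single step. Our contribution is to turn this cost into a distance between processes, with matching bounds. The proofs borrow the soft covering argument (Wyner, 1975; Cuff, 2013), random tree codes (Gallager, 1974), size biasing for cascades (Kahane and Peyrière, 1976) and markers (Keane and Smorodinsky, 1979).

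Section 2 states the results, the main one being Theorem 2.2. Section 3 gives the two algorithms that build the approximating model. The conclusions are in Section 4 and the proofs in Section 5.

## 2. Minimal Markov approximations

### 2.1. Notation

Let $A=\{0,\dots,d\}$, with addition modulo $d+1$, and write $x_m^n=x_m\dots x_n$. The simplex $\Delta$ of laws on $A$ is regarded as a subset of $\mathbb R^d$ through the coordinates $p(1),\dots,p(d)$, with Euclidean norm $|\cdot|$. Entropy $H(p)$ and relative entropy $D(q\|p)$ are in nats. For a stationary process $X$ let
$$
g_X=\mathrm{Prob}(X_0=\cdot\mid X_{-\infty}^{-1}),\qquad h(X)=E\,H(g_X).
$$
Thus $g_X$ is a random point of $\Delta$ and $h(X)$ is the entropy rate. The function
$$
\varphi(\varepsilon)=-\varepsilon\ln(\varepsilon/d)-(1-\varepsilon)\ln(1-\varepsilon)
$$
is increasing on $[0,d/(d+1)]$, and $\varphi(\varepsilon)\sim\varepsilon\ln(1/\varepsilon)$ as $\varepsilon\to0$.

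For two laws on $A^N$, $\bar d_N$ is the minimum over couplings of the expected proportion of positions at which the two words differ. For stationary processes, $\bar d(X,Y)$ is the minimum of $\mathrm{Prob}(X_0\ne Y_0)$ over stationary couplings. It is at least the distance $\bar d_N$ between the laws of $X_1^N$ and $Y_1^N$.

The members of $\mathcal B$ are called *B-processes*. They are exactly the stationary codings of i.i.d. processes. They are mixing and satisfy the very weak Bernoulli condition
$$
\beta_N:=E\,\bar d_N\big(\mathrm{Law}(X_1^N\mid X_{-\infty}^0),\mathrm{Law}(X_1^N)\big)\longrightarrow0. \tag{1}
$$
These facts are in Shields (1996, Section I.9 and Chapter IV).

### 2.2. Approximation by good partitions

Following García and González-López (2010), we call a partition of $A^M$ *good* for a chain of order $M$ when the transition law is constant on each class.

**Definition 2.1.** $\mathcal M_K$ is the set of stationary mixing Markov chains, of any finite order, having a good partition with at most $K$ classes. For a stationary source $X$,
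$$
e_K(X)=\inf_{Y\in\mathcal M_K}\bar d(X,Y),\qquad K_X(\varepsilon)=\min\{K:e_K(X)\le\varepsilon\}.
$$

**Remark 2.1.** Every stationary $X$ satisfies
$$
\bar d(X,\mathcal B)\le e_K(X)\le\bar d(X,\mathcal B)+\sup_{X'\in\mathcal B}e_K(X').
$$
So $e_K(X)$ can tend to zero only if $X\in\mathcal B$. For other sources, our results bound the extra error caused by limiting the number of classes.

### 2.3. Context trees and hidden states

Suppose that a full Markov chain, a VLMC with a complete context tree, or a hidden Markov model has a bounded number of parameters. It is then a function of a first order chain with a bounded number of states. Independent uniform letters are within distance $d/(d+1)$ of every source. In the worst case, these three classes do no better.

**Proposition 2.1.** *For every $k$ and $\eta>0$ there is a finite order Markov chain $X$, with positive transition probabilities, such that $\bar d(X,Y)\ge d/(d+1)-\eta$ whenever $Y$ is a letter by letter function of a stationary Markov chain with at most $k$ states.*

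### 2.4. Splitting the transition laws

**Definition 2.2.** For a finite set $Q\subset\Delta$, the *splitting cost* of $p\in\Delta$ is
$$
\delta_Q(p)=\min_\lambda\sum_{q\in Q}\lambda(q)D(q\|p)=H(p)-\max_\lambda\sum_{q\in Q}\lambda(q)H(q), \tag{2}
$$
where $\lambda$ ranges over the laws on $Q$ with mean $p$. The cost is infinite outside the convex hull of $Q$. We call $Q$ *admissible* if it contains the point masses and the uniform law.

Enlarging $Q$ cannot increase $\delta_Q$. The maximum in (2) is a concave piecewise linear function of $p$, so $\delta_Q$ is continuous on $\Delta$ when $Q$ is admissible.

**Definition 2.3.** For $0<\varepsilon\le d/(d+1)$, the *$\varepsilon$-perturbation* of $X$ is $Z_t=X_t+\xi_t$. Here the $\xi_t$ are i.i.d., independent of $X$, and take each nonzero value with probability $\varepsilon/d$.

**Theorem 2.1.** *Let $X\in\mathcal B$, let $Z$ be its $\varepsilon$-perturbation and let $Q$ be admissible. Suppose that*
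$$
E\,\delta_Q(g_Z)\le\varphi(\varepsilon). \tag{3}
$$
*Then for every $\varepsilon'>\varepsilon$ there is a mixing finite order Markov chain $Y$, with all its transition laws in $Q$, such that $\bar d(X,Y)<\varepsilon'$. In particular $e_{|Q|}(X)\le\varepsilon$.*

The set $Q$ can be fixed before the source is known. For $s\in[0,1]^d$, let $S(s)\in\Delta$ be the law of the index of the first success in independent trials with probabilities $s_1,\dots,s_d$, the index being $0$ if all fail. Put
$$
G_n=S\big(\{\sin^2(\pi j/2n):0\le j\le n\}^d\big).
$$

**Corollary 2.1.** *If $0<\varepsilon\le d/(d+1)$ and $d\pi^2/(4n^2)\le\varphi(\varepsilon)$, then $K_X(\varepsilon)\le(n+1)^d+1$ for every $X\in\mathcal B$. The laws in $G_n$, together with the uniform law, serve for all these sources.*

*Proof.* The set $G_n$ contains the point masses, and $\delta_{G_n}\le d\pi^2/(4n^2)$ by Lemma 5.2. Apply Theorem 2.1. ∎

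### 2.5. Minimal number of classes

For a finite $\Gamma\subset\mathbb R^d$, let $F_\Gamma(x)$ be the minimum of $\sum_z\lambda(z)|z-x|^2$ over the laws $\lambda$ on $\Gamma$ with mean $x$. It is infinite when there is no such law. Define
$$
\kappa_d=\inf_\Gamma|\Gamma|^{2/d}\int_{[0,1]^d}F_\Gamma(x)\,dx,\qquad J_d=\int_\Delta\prod_{a\in A}p(a)^{-1/2}\,dp. \tag{4}
$$
By Pagès and Wilbertz (2018, Theorem 2), $0<\kappa_d<\infty$ and $\kappa_1=1/6$. In convex geometry $\kappa_d$ is called the Delone triangulation number, and $\kappa_2=1/(2\sqrt3)$ (Gruber, 1988). The Dirichlet integral $J_d$ is half the area of the unit sphere of $\mathbb R^{d+1}$, so $J_1=\pi$ and $J_2=2\pi$.

**Theorem 2.2.** *For every fixed alphabet with $d+1\ge2$ letters,*
$$
\lim_{K\to\infty}\;K^{2/d}\ln K\,\sup_{X\in\mathcal B}e_K(X)=c_d:=\frac d4\,\kappa_dJ_d^{2/d}.
$$
*The limit is unchanged if $X$ is restricted to finite order Markov chains with positive transition probabilities. It is also unchanged if $\mathcal M_K$ is enlarged to all stationary processes $Y$ for which $g_Y$ takes at most $K$ values.*

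Inverting this relation gives the worst case number of classes.

**Corollary 2.2.** *As $\varepsilon\to0$,*
$$
\sup_{X\in\mathcal B}K_X(\varepsilon)\sim J_d\left(\frac{\kappa_d}{2\varepsilon\ln(1/\varepsilon)}\right)^{d/2}.
$$
*For two letters the right side is $\pi/\sqrt{12\,\varepsilon\ln(1/\varepsilon)}$.*

To reach this rate, the model must be allowed a longer memory than the source.

**Proposition 2.2.** *There is $c>0$ with the following property. For every large $K$ there is a chain $X$ of order $m=O(\ln K)$, with positive transition probabilities, such that $\bar d(X,Y)\ge cK^{-1/d}/\ln K$ for every stationary chain $Y$ of order $m$ with at most $K$ classes.*

### 2.6. Individual sources

**Definition 2.4.** A source $X\in\mathcal B$ is *regular* if $g_X=g(\cdot\mid X_{-\infty}^{-1})$ for a continuous, strictly positive kernel $g$ with $\sum_{j\ge1}\mathrm{osc}_j(g)<\infty$. Here $\mathrm{osc}_j(g)$ is the largest change in $g$ produced by changing only the letter at position $-j$.

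Chains with a positive kernel and a summable continuity rate are regular (Fernández and Galves, 2002). So are hidden Markov models with positive transition and emission probabilities. Let $R_X(\rho)$ be the smallest size of a set $Q\subset\Delta$ with $E\,\mathrm{dist}(g_X,Q)^2\le\rho$.

**Theorem 2.3.** *If $X$ is regular, there is a constant $C=C(X)$ such that, for all small $\varepsilon$,*
$$
R_X\big(C\varepsilon\ln(1/\varepsilon)\big)\le K_X(\varepsilon)\le C\,R_X(\varepsilon)\ln(1/\varepsilon).
$$
*In particular, if the law of $g_X$ has quantization dimension $\alpha$, in the sense that $R_X(\rho)=\rho^{-\alpha/2+o(1)}$, then $K_X(\varepsilon)=\varepsilon^{-\alpha/2+o(1)}$.*

## 3. Good partition construction algorithms

Let $Z$ be the $\varepsilon$-perturbation of $X$, let $Q$ be admissible, and fix integers $N\ge1$ and $r\ge2$. The first algorithm produces a law on blocks.

**Algorithm 3.1** (random splitting).

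1. For each word $w$ of length $t<N$, compute $g_w=\mathrm{Prob}(Z_{t+1}=\cdot\mid Z_1^t=w)$. Choose a law $\lambda_w$ that attains $\delta_Q(g_w)$ in (2).
2. For each such $w$ and each $u\in A^r$, draw a label $q_{u,w}\in Q$ from $\lambda_w$, all independently. The labels are then kept fixed.
3. Return the law $P$ of the block $uy\in A^{r+N}$ in which $u$ is uniform and each $y_t$ is drawn in turn from $q_{u,y_1^{t-1}}$.

Every letter of the block is drawn from a member of $Q$. The second algorithm joins blocks so that their boundaries can be read from a bounded past.

**Algorithm 3.2** (from blocks to a chain).

1. Choose $z\in\{0,1\}^{r-1}$ such that the word $0^r1z$ occurs in the block with $P$-probability at most $(N+r)2^{1-r}$. This is possible because these probabilities sum over $z$ to at most $N+r$. The *marker* is $\omega=0^r1z1$.
2. Modify $P$ by forcing the next letter to be $0$ whenever the part of the block already generated ends in $0^r1z$. Call the new law $P'$.
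3. Let $\zeta$ consist of a uniform letter, followed by a $1$ if that letter is $0$. A *cycle* is $\zeta$, then an independent block with law $P'$, then $\omega$.
4. Return the stationary concatenation $Y$ of independent cycles.

**Proposition 3.1.** *The process $Y$ is a mixing Markov chain of order at most $M=N+5r+3$, with all its transition laws in $Q$.*

*Proof.* No nonempty proper prefix of $\omega$ is also a suffix, since $\omega$ ends in $1$ and contains $0^r$ only at its beginning. So two occurrences of $\omega$ cannot overlap. By step 2, no occurrence lies inside a block. None starts inside $\zeta$, because $\omega$ starts with $00$. Hence $\omega$ occurs exactly at the ends of the cycles.

A cycle has length $N+3r+2$ or $N+3r+3$, so the last $M$ letters always contain the last complete marker. The word read since that marker determines the law of the next letter, and this law is in $Q$. Grouping the states of $A^M$ by this law gives a good partition. States of probability zero are put in any class.

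Finally, $Y$ is a function of the finite irreducible chain formed by the nonempty prefixes of a cycle. That chain is aperiodic because both cycle lengths have positive probability. ∎

**Example 3.1.** Take $A=\{0,1\}$ and $n=18$. The 19 probabilities $\sin^2(j\pi/36)$, $0\le j\le18$, include $0$, $1/2$ and $1$. Moreover $\pi^2/(4\cdot18^2)<0.0077<\varphi(0.001)$. So every binary B-process agrees, in more than 999 letters out of 1000, with a finite order chain that uses only these 19 probabilities.

### 3.1. Selection from a sample

The law of the source need not be known in order to attain $e_K(X)$ in the limit.

**Corollary 3.1.** *For each $K$ there are estimators $\hat Y_n\in\mathcal M_K$, depending only on the sample $x_1^n$, such that $\bar d(X,\hat Y_n)\to e_K(X)$ almost surely for every $X\in\mathcal B$.*

*Proof.* Ornstein and Weiss (1990) construct from $x_1^n$ a stationary process $\hat X_n$ with $\bar d(X,\hat X_n)\to0$ almost surely, for every $X\in\mathcal B$. Choose $\hat Y_n\in\mathcal M_K$ within $e_K(\hat X_n)+1/n$ of $\hat X_n$. Then
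$$
e_K(X)\le\bar d(X,\hat Y_n)\le e_K(X)+2\bar d(X,\hat X_n)+1/n.\qquad∎
$$

## 4. Conclusions

Minimal Markov models were proposed for sources in which different contexts have exactly the same effect. Their economy in parameters turns out not to depend on that assumption. At a given accuracy, every source that mixing Markov chains can approximate has a model with a bounded number of parameters, and Theorem 2.2 gives the asymptotically exact bound. By Proposition 2.1, context trees and hidden Markov models lack this property.

The parameters counted here are the transition probabilities, as in the BIC penalty. The complexity of the source passes into the order and the partition, and Proposition 2.1 shows that the order cannot be bounded uniformly. Our results therefore give no bound on sample size or computing time. We have not determined the smallest order compatible with a given accuracy and a given number of classes.

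## 5. Proofs

### 5.1. Proof of Proposition 2.1

Changing the initial law and each row of the hidden chain by at most $\eta/N$ in total variation changes the law of $Y_1^N$ by at most $\eta$. So the possible laws of $Y_1^N$ have an $\eta$-net of size polynomial in $N$.

For $w\in A^N$, let $B_w$ be the set of words that agree with some cyclic shift of $w$ in more than $(1/|A|+\eta)N$ positions. If $w$ is uniform, Hoeffding's inequality gives $E\,P(B_w)\le Ne^{-2\eta^2N}$ for every fixed law $P$. Summing over the net, we find for large $N$ a word $w$ with $P(B_w)\le\eta$ throughout the net. Then $\mathrm{Prob}(Y_1^N\in B_w)\le2\eta$ for every $Y$.

Mix the law of a uniform cyclic shift of $w$, with weight $1-\eta$, and the uniform law on $A^N$, with weight $\eta$. The mixture is positive, and its first and last $N-1$ letters have the same law. It is therefore the law of $X_1^N$ for a stationary chain $X$ of order $N-1$ with positive transition probabilities. In any coupling, with probability at least $1-3\eta$, the word $X_1^N$ is a shift of $w$ and $Y_1^N\notin B_w$. So $\bar d(X,Y)\ge(1-3\eta)(d/(d+1)-\eta)$. Since $\eta$ can be arbitrarily small, this proves the proposition. ∎

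### 5.2. Proof of Theorem 2.1

Fix $0<\eta<1$ and let $r=\lceil\eta N\rceil$.

**Lemma 5.1.** *Under (3), for every large $N$, some choice of the labels in Algorithm 3.1 makes the law $\bar P$ of $y$ satisfy $\bar d_N(\bar P,\mathrm{Law}(X_1^N))\le\varepsilon+\eta$.*

*Proof.* Let $P_X$ and $P_Z$ denote the probabilities of words under $X$ and $Z$. For words of equal length put $V(y|x)=\prod_t\mathrm{Prob}(\xi_0=y_t-x_t)$. Every entry of every $g_w$ is at least $b=\varepsilon/d$. Define
$$
\Lambda_u(y_1^t)=\prod_{i=1}^t\frac{q_{u,y_1^{i-1}}(y_i)}{g_{y_1^{i-1}}(y_i)}.
$$
Over the random labels, the factors of this product are independent with mean one. Also $\bar P(y)=|A|^{-r}\sum_uP_Z(y)\Lambda_u(y)$.

Call $(u,x,y)$ *typical* if $x,y\in A^N$ differ in at most $(\varepsilon+\eta/2)N$ positions and
$$
V(y_1^t|x_1^t)\,\Lambda_u(y_1^t)\le2^{\eta N/2}\qquad\text{for }0\le t\le N. \tag{5}
$$
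Put
$$
W_u(x)=\sum_yV(y|x)\Lambda_u(y)\,I_{\{(u,x,y)\text{ typical}\}},\qquad W(x)=|A|^{-r}\sum_uW_u(x).
$$
For fixed $x$ the variables $W_u(x)$ are i.i.d., with mean at most one. We show that $W$ is close to one.

*First moment.* Write $g_t=g_{y_1^{t-1}}$ and $\lambda_t=\lambda_{y_1^{t-1}}$. Typicality involves only the labels $q_1,\dots,q_N$ met along $y$. Hence $\sum_xP_X(x)\,EW_u(x)$ is the probability of typicality under the law
$$
P^*(x,y,q_1,\dots,q_N)=P_X(x)V(y|x)\prod_{t=1}^N\lambda_t(q_t)\frac{q_t(y_t)}{g_t(y_t)}.
$$
Summing over the labels shows that $(x,y)$ is distributed as $(X_1^N,Z_1^N)$. So the condition on the number of differences holds with probability tending to one. The law of large numbers also gives
$$
\max_{t\le N}\big|\ln V(y_1^t|x_1^t)+t\varphi(\varepsilon)\big|=o_P(N). \tag{6}
$$

Summing $P^*$ over $x$ instead gives $\prod_t\lambda_t(q_t)q_t(y_t)$. Given the earlier letters of $y$ and the earlier labels, $\ln(q_t(y_t)/g_t(y_t))$ therefore has mean $\delta_Q(g_t)$. It is almost surely bounded in terms of $Q$ and $b$. Doob's maximal inequality gives
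$$
\max_{t\le N}\Big|\ln\Lambda_u(y_1^t)-\sum_{i\le t}\delta_Q(g_i)\Big|=o_P(N). \tag{7}
$$

Identify $y$ with $Z_1^N$ and let $\tilde g_i=\mathrm{Prob}(Z_i=\cdot\mid Z_{-\infty}^{i-1})$. Stationarity, martingale convergence and the continuity of $\delta_Q$ give $E|\delta_Q(g_i)-\delta_Q(\tilde g_i)|\to0$. Since $Z$ is ergodic, the ergodic theorem then yields
$$
\max_{t\le N}\Big|\sum_{i\le t}\delta_Q(g_i)-t\,E\delta_Q(g_Z)\Big|=o_P(N). \tag{8}
$$
By (3) and (6)–(8), condition (5) holds with probability tending to one. Thus $\sum_xP_X(x)\,EW_u(x)\to1$.

*Second moment.* Expand $W_u(x)^2$ as a sum over pairs $y,y'$, and drop the requirement that $y'$ be typical. Condition on the labels along $y$, and suppose that $(u,x,y)$ is typical. Consider the words $y'$ that first differ from $y$ at position $t$. Their factors after position $t$ are independent of the conditioning and have mean one. The conditional mean of $\sum_{y'}V(y'|x)\Lambda_u(y')$ over these words is therefore
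$$
V(y_1^{t-1}|x_1^{t-1})\Lambda_u(y_1^{t-1})\sum_{a\ne y_t}V(a|x_t)\frac{q_t(a)}{g_t(a)}\le\frac{2^{\eta N/2}}b .
$$
The word $y'=y$ contributes at most $2^{\eta N/2}$. Hence $EW_u(x)^2\le(N+1)2^{\eta N/2}/b$. Since $|A|^r\ge2^{\eta N}$, the variance of $W(x)$ tends to zero uniformly in $x$.

*The coupling.* The two estimates give $E\sum_xP_X(x)|W(x)-1|\to0$. For large $N$, fix labels for which this sum is at most $\eta/2$, and set
$$
\Pi(x,y)=\frac{P_X(x)}{\max\{1,W(x)\}}\,|A|^{-r}\sum_uV(y|x)\Lambda_u(y)\,I_{\{(u,x,y)\text{ typical}\}}.
$$
The first marginal of $\Pi$ is $P_X\min\{W,1\}$, so its total mass is at least $1-\eta/2$. Its second marginal is at most $\bar P$, because $\sum_xP_X(x)V(y|x)=P_Z(y)$. We can therefore complete $\Pi$ to a coupling of $P_X$ and $\bar P$. The expected proportion of differences in this coupling is at most $(\varepsilon+\eta/2)+\eta/2$. ∎

Apply Algorithm 3.2 to the block law given by the lemma. The laws $P$ and $P'$ differ by at most $(N+r)2^{1-r}$ in total variation. By Proposition 3.1, it only remains to couple $X$ with the resulting chain $Y$.

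Generate the positions of the cycles and their prefixes $\zeta$ independently of $X$. Consider a cycle whose word $y$ occupies positions $\sigma+1,\dots,\sigma+N$. Take a coupling of $\mathrm{Law}(X_{\sigma+1}^{\sigma+N}\mid X_{-\infty}^\sigma)$ with $P'$ that is optimal for these $N$ letters. Use it, with fresh randomness, to draw the block given $X_{-\infty}^{\sigma+N}$.

Conditionally on the positions, the prefixes, $X_{-\infty}^\sigma$ and all earlier blocks, this block has law $P'$. So the blocks are independent with law $P'$, and we have a stationary coupling of $X$ and $Y$. By (1) and Lemma 5.1, the expected number of differences in a cycle is at most
$$
3r+3+N\big(\beta_N+\varepsilon+\eta+(N+r)2^{1-r}\big).
$$
Every cycle is longer than $N$, so $\bar d(X,Y)\le\varepsilon+4\eta+o(1)$ as $N\to\infty$. Taking $4\eta<\varepsilon'-\varepsilon$ proves the theorem. ∎

### 5.3. Bounds on the splitting cost

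The first lemma uses the reduction to binary trials of Ordentlich and Tal (2021).

**Lemma 5.2.** *For every $p=S(s)$ we have $\delta_{G_n}(p)\le d\pi^2/(4n^2)$. The bound is achieved using only the images of the corners of a grid box containing $s$.*

*Proof.* Round each $s_a$, independently and without bias, to one of the two neighbouring grid values. Coordinates already on the grid are left alone. Call the result $s'$. Since $S$ is affine in each coordinate, $ES(s')=p$. Data processing and the $\chi^2$ bound on relative entropy give
$$
D(S(s')\|p)\le\sum_a\frac{(s_a'-s_a)^2}{s_a(1-s_a)},
$$
where the sum is over the rounded coordinates. If the neighbours of $s_a$ are $\alpha<\beta$, the mean of the corresponding term is
$$
\frac{(s_a-\alpha)(\beta-s_a)}{s_a(1-s_a)}=1-\frac{\alpha\beta}{s_a}-\frac{(1-\alpha)(1-\beta)}{1-s_a}\le1-\Big(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\Big)^2,
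$$
by the Cauchy–Schwarz inequality. The right side equals $\sin^2(\pi/2n)\le\pi^2/(4n^2)$. ∎

**Lemma 5.3.** *Let $\Omega$ be a compact subset of the interior of $\Delta$. There is $C$ such that, for large $n$ and every finite $Q\supset G_n$,*
$$
\delta_Q(p')\ge\delta_Q(p)-C|p-p'|/n\qquad(p\in\Omega,\ p'\in\Delta).
$$

*Proof.* Let $\rho=|p-p'|>0$. If $\rho\ge1/n$, the claim follows from Lemma 5.2. Otherwise put $p''=p+(p-p')/(n\rho)$ and $\theta=1/(1+n\rho)$, so that $p=\theta p'+(1-\theta)p''$. This two point law has variance $\rho/n$, and the Hessian of $H$ is bounded near $\Omega$. Since $H-\delta_Q$ is concave,
$$
\delta_Q(p)\le\theta\delta_Q(p')+(1-\theta)\delta_Q(p'')+C\rho/n.
$$
Now use $1-\theta\le n\rho$ and $\delta_Q(p'')\le d\pi^2/(4n^2)$. ∎

Let $\nu$ be the Jeffreys law on $\Delta$, with density $J_d^{-1}\prod_ap(a)^{-1/2}$, and put
$$
\gamma=\tfrac12\kappa_dJ_d^{2/d},\qquad\text{so that}\qquad c_d=\tfrac d2\,\gamma .
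$$
From here to the end of Section 5.4, constants in $O(\eta)$ depend only on $d$, and $o(\cdot)$ refers to $K\to\infty$ with $\eta$ fixed.

**Lemma 5.4.** *For each small $\eta>0$ there is a compact subset $\Omega$ of the interior of $\Delta$, with $\nu(\Omega)\ge1-\eta$, such that the following hold for all large $K$.*

*(a) For every law $\mu$ on $\Delta$ there is an admissible $Q$ with $|Q|\le K$ and $\int\delta_Q\,d\mu\le(1+O(\eta))\gamma K^{-2/d}$.*

*(b) Every $Q$ with $|Q|\le K$ satisfies $\int_\Omega\delta_Q\,d\nu\ge(1-O(\eta))\gamma K^{-2/d}$.*

*Proof.* Let $\mathcal I(p)$ be the Hessian of $-H$. Its determinant is $\prod_ap(a)^{-1}$. By a *cell* we mean a closed parallelepiped $\Omega_i$ in the interior of $\Delta$, together with a linear map $T_i$, such that $T_i\Omega_i$ is a cube and
$$
(1+\eta)^{-1}T_i^\top T_i\le\mathcal I(p)\le(1+\eta)T_i^\top T_i
$$
on a convex neighbourhood of $\Omega_i$. For $p,q$ in that neighbourhood, Taylor's formula gives
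$$
(1+\eta)^{-1}\tfrac12|T_i(q-p)|^2\le D(q\|p)\le(1+\eta)\tfrac12|T_i(q-p)|^2. \tag{9}
$$

For $\theta\in[0,1]^d$ let $\Psi(\theta)=S\big((\sin^2(\pi\theta_a/2))_a\big)$, and let $\nu'$ be the image of Lebesgue measure under $\Psi$. Both $\nu$ and $\nu'$ are absolutely continuous. Each interior point $p$ is the centre of arbitrarily small homothetic cells, with map $\mathcal I(p)^{1/2}$. By Vitali's covering theorem, there are finitely many disjoint cells whose union $\Omega$ has mass at least $1-\eta$ under both $\nu$ and $\nu'$.

Let $v_i$ be the volume of $T_i\Omega_i$. On $\Omega_i$ the density of $\nu$ is $(1+O(\eta))|\det T_i|/J_d$. Hence
$$
\sum_iv_i=(1+O(\eta))J_d. \tag{10}
$$

*Proof of (a).* By (4), choose $\Gamma$ with $k$ points and $\int_{[0,1]^d}F_\Gamma\le(1+\eta)\kappa_dk^{-2/d}$. For a large $t$, tile $\mathbb R^d$ by cubes of volume $k/t$, translated by a uniform random vector. Give each tile its scaled copy of $\Gamma$. A fixed point is uniformly placed in its tile. It can therefore be split over the copy belonging to that tile with expected variance at most $(1+\eta)\kappa_dt^{-2/d}$.

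For each $i$, put into $Q$ the preimages under $T_i$ of the copies whose tiles meet $T_i\Omega_i$. Whatever the translation, these are at most $(v_i+o(1))t$ points. For large $t$ they lie in the neighbourhood where (9) holds. Averaging over the translation,
$$
E\,\delta_Q(p)\le(1+\eta)^2\tfrac12\kappa_dt^{-2/d} \tag{11}
$$
for every $p\in\Omega$.

For the rest of $\Delta$, take $n=\lceil\pi(d/2\kappa_d)^{1/2}t^{1/d}\rceil$. Divide $[0,1]^d$ into boxes of side $1/n$. Add to $Q$ the images under $\Psi$ of the corners of the boxes that meet $\Psi^{-1}(\Delta\setminus\Omega)$. The closure of this set has measure at most $\eta$, so we add at most $(\eta+o(1))n^d=O(\eta)t$ points. By Lemma 5.2, (11) now holds on all of $\Delta$.

Finally add the point masses and the uniform law. By (10), $|Q|\le(1+O(\eta))J_dt$. So we can take $t=(1-O(\eta))K/J_d$ and have $|Q|\le K$. Integrate (11) with respect to $\mu$, and choose a translation for which $\int\delta_Q\,d\mu$ is at most its mean.

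*Proof of (b).* We isolate each cell with a fine grid on its boundary, as in the firewall argument of Pagès and Wilbertz (2018). Divide each edge of the cube $T_i\Omega_i$ into $\lceil K^{1/d}\ln K\rceil$ equal parts. Let $\Gamma_i$ consist of $T_i(Q\cap\Omega_i)$ and the resulting lattice points on the boundary of the cube. Then $\sum_i|\Gamma_i|\le K+o(K)$.

Let $p\in\Omega_i$ have finite cost, attained by $\lambda$. Take a Brownian motion $B$ and a function $f$ such that $f(B_1)$ has law $\lambda$. The martingale $E(f(B_1)\mid B_s)$, $0\le s\le1$, is continuous and starts at $p$. Stop it when it first reaches $\partial\Omega_i$, or at time one. The stopped value $q'$ has mean $p$ and lies in $(Q\cap\Omega_i)\cup\partial\Omega_i$. By convexity, $E\,D(q'\|p)\le\delta_Q(p)$.

When $q'\in\partial\Omega_i$, round $T_iq'$ without bias to the boundary lattice. This adds $o(K^{-2/d})$ to the variance and produces a law on $\Gamma_i$ with mean $T_ip$. So (9) gives
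$$
F_{\Gamma_i}(T_ip)\le2(1+\eta)\delta_Q(p)+o(K^{-2/d}),
$$
uniformly in $p$ and $Q$. By (4) and scaling, the integral of $F_{\Gamma_i}$ over $T_i\Omega_i$ is at least $\kappa_dv_i^{1+2/d}|\Gamma_i|^{-2/d}$. Therefore
$$
\int_\Omega\delta_Q\,d\nu\ge(1-O(\eta))\frac{\kappa_d}{2J_d}\sum_iv_i^{1+2/d}|\Gamma_i|^{-2/d}-o(K^{-2/d}).
$$
By Hölder's inequality the sum is at least $(\sum_iv_i)^{1+2/d}(\sum_i|\Gamma_i|)^{-2/d}$. Now apply (10). ∎

### 5.4. Proof of Theorem 2.2 and Proposition 2.2

*Upper bound.* Choose $\varepsilon_K$ so that $\varphi(\varepsilon_K)$ equals the bound in Lemma 5.4(a). Then $\varepsilon_K=(1+O(\eta))c_dK^{-2/d}/\ln K$ for large $K$. Given $X\in\mathcal B$, apply Lemma 5.4(a) to the law of $g_Z$, where $Z$ is the $\varepsilon_K$-perturbation of $X$. Theorem 2.1 gives $e_K(X)\le\varepsilon_K$. Neither $\varepsilon_K$ nor the required size of $K$ depends on $X$.

For the lower bound we use the following inequality.

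**Lemma 5.5.** *Let $X$ have a positive continuous kernel $g$, and put $\psi(x)=-\ln g(x_0\mid x_{-\infty}^{-1})$. Suppose that*
$$
|\psi(x)-\psi(y)|\le\sum_{j\ge0}a_jI_{\{x_{-j}\ne y_{-j}\}},\qquad\sum_{j\ge0}a_j\le C_0.
$$
*If $(X,Y)$ is stationary and $\mathrm{Prob}(X_0\ne Y_0)=\varepsilon$, then*
$$
E\,D\big(g_Y\,\|\,g(\cdot\mid Y_{-\infty}^{-1})\big)\le h(X)-h(Y)+C_0\varepsilon\le\varphi(\varepsilon)+C_0\varepsilon.
$$

*Proof.* The left side equals $E\psi(Y)-h(Y)$, and $E\psi(Y)\le E\psi(X)+C_0\varepsilon=h(X)+C_0\varepsilon$. Also $h(X)\le h(Y)+H(X_0\mid Y_0)\le h(Y)+\varphi(\varepsilon)$, by Fano's inequality. ∎

*A hard source.* Take $\Omega$ from Lemma 5.4. Below, constants $C$ may depend on $\eta$ but not on $K$. For $a\in A$ let $\tau_ap=p(\cdot-a)$, and put $\Omega^*=\bigcup_a\tau_a\Omega$.

The law $\nu$ is that of $S(s)$ when the $s_a$ are independent with laws $\mathrm{Beta}(1/2,(d+1-a)/2)$. Write $s_a$ as the quantile transform of a uniform variable $U_a$. Then clip it to $[\alpha,1-\alpha]$, where $\alpha>0$ is so small that $S^{-1}(\Omega^*)\subset[\alpha,1-\alpha]^d$. This defines a Lipschitz map $\Theta$ from $[0,1]^d$ into a compact subset of the interior of $\Delta$. For uniform $U$, the law of $\Theta(U)$ dominates $\nu$ on $\Omega^*$. By the symmetry of $\nu$, the law of each $\tau_a\Theta(U)$ dominates $\nu$ on $\Omega$.

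Let $\ell=\lceil2\ln K\rceil$ and $m=d\ell+1$. Read $x_{-m+1}^{-1}$ as $d$ groups of $\ell$ digits in base $|A|$, which specify a point $U(x)\in[0,1)^d$. Let $X$ be the stationary chain of order $m$ with kernel
$$
g(\cdot\mid x_{-m}^{-1})=\tau_{x_{-m}}\Theta(U(x)).
$$
This kernel is positive. Summing $g(a\mid x_{-m}^{-1})$ over $x_{-m}$ gives one, so the stationary law on $A^m$ is uniform.

Changing $x_0$ or $x_{-m}$ changes $\psi$ by at most $C$. Changing the $j$th digit of a group changes it by at most $C|A|^{-j}$. So Lemma 5.5 applies with a constant $C_0$ independent of $K$.

Let $U'$ be an independent uniform point of $[0,1]^d$ and put
$$
p^*=\tau_{X_{-m}}\Theta\big(U(X)+|A|^{-\ell}U'\big).
$$
The argument of $\Theta$ is uniform and independent of $X_{-m}$. Hence the law of $p^*$ dominates $\nu$ on $\Omega$. Also $|p^*-g_X|\le C|A|^{-\ell}=o(K^{-1/d})$.

*Lower bound.* Let $Y$ be any stationary process with $g_Y\in Q$ almost surely, where $|Q|\le K$. Couple it optimally with $X$ and put $\varepsilon=\bar d(X,Y)$. Define
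$$
\bar p=\mathrm{Prob}(Y_0=\cdot\mid Y_{-m}^{-1})=E(g_Y\mid Y_{-m}^{-1}).
$$
The conditional law of $g_Y$ is a splitting of $\bar p$ over $Q$. By Lemma 5.5,
$$
E\,\delta_Q(\bar p)\le E\,D(g_Y\|\bar p)\le E\,D\big(g_Y\|g(\cdot\mid Y_{-m}^{-1})\big)\le\varphi(\varepsilon)+C_0\varepsilon. \tag{12}
$$
The middle inequality holds because the difference of its two sides is $E\,D(\bar p\|g(\cdot\mid Y_{-m}^{-1}))$.

The laws of $X_{-m}^0$ and $Y_{-m}^0$ differ by at most $(m+1)\varepsilon$ in total variation. Since $P_X(wa)=P_X(w)g(a\mid w)$, this gives
$$
E\big|\bar p-g(\cdot\mid Y_{-m}^{-1})\big|\le\sum_{w\in A^m,\,a\in A}\big|P_Y(wa)-P_Y(w)g(a\mid w)\big|\le4(m+1)\varepsilon.
$$
The two contexts differ with probability at most $m\varepsilon$, and so
$$
E|\bar p-p^*|\le Cm\varepsilon+o(K^{-1/d}). \tag{13}
$$

We may assume $\varepsilon\le c_dK^{-2/d}/\ln K$, since otherwise there is nothing to prove. The right side of (13) is then $o(K^{-1/d})$. Let $n=\lfloor(\eta K)^{1/d}\rfloor-1$ and $Q'=Q\cup G_n$, so that $|Q'|\le(1+\eta)K$. Lemmas 5.3 and 5.4(b) give, for large $K$,
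$$
E\,\delta_Q(\bar p)\ge E\,\delta_{Q'}(\bar p)\ge\int_\Omega\delta_{Q'}\,d\nu-\frac CnE|\bar p-p^*|\ge(1-O(\eta))\gamma K^{-2/d}.
$$
Compare this with (12). Since $\varphi(\varepsilon)+C_0\varepsilon\sim\varepsilon\ln(1/\varepsilon)$, we obtain
$$
\bar d(X,Y)\ge(1-O(\eta))\,\frac{c_d}{K^{2/d}\ln K},
$$
uniformly in $Y$. Letting $\eta\to0$ in both bounds proves the limit. The other two assertions of Theorem 2.2 follow because $X$ is a positive finite order chain and $Y$ was only assumed stationary. ∎

*Proof of Proposition 2.2.* Use the same source, with $\eta$ fixed. If $Y$ has order $m$, then $\bar p=g_Y\in Q$. The density of $\nu$ is bounded on $\Omega$. So, for a small $c'>0$, the balls of radius $c'K^{-1/d}$ about the points of $Q$ cover at most half of the $\nu$-mass of $\Omega$. Hence $E|\bar p-p^*|\ge\frac12c'\nu(\Omega)K^{-1/d}$. Inequality (13) holds for every value of $\varepsilon$, and gives $\varepsilon\ge cK^{-1/d}/\ln K$. ∎

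### 5.5. Proof of Theorem 2.3

Constants may now depend on $X$. Let $b=\min g>0$. Changing one letter at a time and using continuity, we see that $g$ varies between two pasts by at most $\sum_j\mathrm{osc}_j(g)I_{\{x_{-j}\ne y_{-j}\}}$. So Lemma 5.5 applies. Moreover, in a stationary coupling with $\mathrm{Prob}(X_0\ne Y_0)=\varepsilon$, we have $E|g(\cdot\mid Y_{-\infty}^{-1})-g_X|^2\le C\varepsilon$. Together with Pinsker's inequality, these facts give
$$
E|g_Y-g_X|^2\le C\big(\varepsilon+\max\{h(X)-h(Y),0\}\big). \tag{14}
$$

For the lower bound, let $K=K_X(\varepsilon)$ and take $Y\in\mathcal M_K$ with $\bar d(X,Y)\le2\varepsilon$. By (14) and Fano's inequality, $E|g_Y-g_X|^2\le C\varepsilon\ln(1/\varepsilon)$. Since $g_Y$ takes at most $K$ values, $R_X(C\varepsilon\ln(1/\varepsilon))\le K$.

For the upper bound, let $Z$ be the $\varepsilon$-perturbation of $X$. Conditioning on the noise shows that $h(Z)\ge h(X)$, so (14) gives $E|g_Z-g_X|^2\le C\varepsilon$. There is therefore a set $Q_0$ of $R_X(\varepsilon)$ points with $E\,\mathrm{dist}(g_Z,Q_0)^2\le C\varepsilon$. All entries of $g_Z$ are at least $b$, since each is an average of entries of $g_X$.

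Fix $i_0$ such that every cube of side $2^{-i_0}$ meeting $\{p:\min_ap(a)\ge b\}$ lies in $\Delta$. Let $Q$ consist of the following points:

- the point masses and the uniform law;
- the points of $2^{-i_0}\mathbb Z^d\cap\Delta$;
- for each $i\ge i_0$ with $2^{-i}\ge\sqrt\varepsilon$, the points of $2^{-i}\mathbb Z^d\cap\Delta$ within distance $(1+\sqrt d)2^{-i}$ of $Q_0$.

Then $|Q|\le CR_X(\varepsilon)\ln(1/\varepsilon)$.

Let $p$ have entries at least $b$, and put $\rho=\max\{\mathrm{dist}(p,Q_0),\sqrt\varepsilon\}$. If $\rho\ge2^{-i_0}$, take $i=i_0$. Otherwise take $i$ with $2^{-i-1}\le\rho<2^{-i}$. In both cases $Q$ contains the corners of a lattice cube of side $2^{-i}\le2\rho$ containing $p$. Round $p$ to these corners without bias. Since $D(q\|p)\le C|q-p|^2$, this gives $\delta_Q(p)\le C\rho^2$.

Hence $E\,\delta_Q(g_Z)\le C\varepsilon\le\varphi(\varepsilon)$ for small $\varepsilon$, and Theorem 2.1 gives $K_X(\varepsilon)\le|Q|$. ∎
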